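# How Many Quantized Scales Does Batch Normalization Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

A quantized network can evaluate Batch Normalization (BN) in integers without changing any output, once a suitable quantized scale is fixed. With activations in $\{0,\dots,n\}$, a single channel can use a scale below $n$, whereas a scale shared by all channels must have order $n^2$. We ask what happens in between, when each channel selects from a menu of $r$ scales. Consider worst-case networks with $C$ channels, and let $L=\min(n-1,C)\to\infty$. We prove that the largest scale of an optimal menu is $(\frac12+o(1))n^2$ if and only if $r=o(\log L)$, even when the menu is chosen after training. Lowering it by a fraction $\varepsilon\to0$, with $\varepsilon=L^{-o(1)}$, takes $(1+o(1))\log L/\log(1/\varepsilon)$ scales. The sharp constant comes from finding modular inverses in Bohr sets far below the square-root range. We also give an explicit menu of $k+1$ scales that saves one bit for $k$-bit activations, $k\ge5$.

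## 1 Introduction

Neural networks are often deployed on devices where integer arithmetic is much cheaper than floating-point arithmetic. Weights and activations can be quantized during training, but BN [1] leaves a real affine map in every channel. A common remedy approximates this map in fixed point [2].

Lin, Sun, Xie, Zhou and Zhang [3] showed that the conversion can be lossless for all integer inputs, with one integer scale for every possible channel. They proved that the least such scale satisfies
$$n^2/4<K_n\le (n-1)(n-3)/2+1\qquad(n\ge27).$$
A channel considered alone can use a scale below $n$, so sharing doubles the bit-width of the scale.

This suggests a compromise: provide $r$ constant multipliers and let each channel select one. Since $r$ scales offer $r$ times as many slopes, one might expect scales of size about $n^2/r$ to suffice. The lower bound in [3] does not exclude this. It uses three fixed channels, which three scales below $n$ already serve.

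We know of no earlier study of this question. Recent work on exact requantization allows a separate multiplier and shift in every channel [4]. The link between digitized lines and Farey fractions is classical [5, 6]. The problem of separating Farey fractions by a *single* grid appears in [7].

Our contributions are the following.

- We locate the threshold at which a menu starts to help. It is logarithmic in the smaller of the number of levels and the number of channels.
- We determine the number of scales needed for a small saving, including the leading constant.
- We give explicit menus that attain this count for arbitrary networks, and we treat long menus up to a logarithmic factor.

Section 2 states the problems and Section 3 the results. Section 4 lists concrete menus, and Section 5 concludes. All proofs are in the appendices.

## 2 Problem Formulation

After BN is merged with the activation quantizer, a *channel* is a map
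$$N\mapsto \mathrm{clip}\left(\left\lfloor \frac{N+b}{t}\right\rfloor,0,n\right),\qquad N\in\mathbb Z,$$
with real parameters $t\ne0$ and $b$. Changing the sign of $N$ if necessary, we take $t>0$. The channel is determined by its thresholds $S_i=\lceil it-b\rceil$, $1\le i\le n$.

A positive integer $K$ *serves* the channel if there are integers $T,B$ with
$$S_i=\left\lceil \frac{iT-B}{K}\right\rceil\qquad(1\le i\le n).$$
The channel then equals $\mathrm{clip}(\lfloor (NK+B)/T\rfloor,0,n)$. As in [3], we permit $T=0$ when all thresholds coincide, since such a channel is a single comparison. A *menu* is a set of scales. It serves a network if every channel is served by at least one of its members.

**Problem 1.** Given $n\ge2$, $r\ge1$ and $C\in\mathbb N\cup\{\infty\}$, find the least integer $K(n,r,C)$ such that every network with at most $C$ channels is served by a menu of at most $r$ scales, none larger than $K(n,r,C)$.

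The menu may depend on the trained network. For $C=\infty$ it must serve all channels, so $K(n,1,\infty)=K_n$.

**Problem 2.** Construct menus that come close to this optimum.

Throughout, we write
$$m=n-1,\qquad L=\min(m,C),\qquad K(n,r,C)=\bigl(1-\delta(n,r,C)\bigr)\frac{m^2}{2}.$$
We call $\delta$ the *saving*. It is nondecreasing in $r$. Let $r_\varepsilon$ be the least $r$ with $\delta(n,r,C)\ge\varepsilon$.

We use $\{x\}$ for the fractional part, $\|x\|$ for the distance to $\mathbb Z$, and $e(x)=e^{2\pi ix}$. In a fraction $\bar a/q$, the bar denotes inversion modulo $q$.

## 3 Theoretical Analysis

### 3.1 Analysis of Problem 1

The *slope interval* of a channel is
$$I=\left(\max_{i>j}\frac{S_i-S_j-1}{i-j},\ \min_{i>j}\frac{S_i-S_j+1}{i-j}\right).$$
Let $\mathcal F$ be the set of rationals with denominator at most $m$. A *window* is an open interval with both endpoints in $\mathcal F$ and exactly one point of $\mathcal F$ inside. Every window has length at least $2/m^2$.

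Part (a) below is from [3], and the other parts belong to the geometry of [5, 6].

**Proposition 1.**

(a) A scale $K$ serves a channel if and only if $I$ meets $\frac1K\mathbb Z$.

(b) Every slope interval contains a window.

(c) Let $u\ge0$, $v\le m$ and $0<z<v/2$ be integers with $uz\equiv1\pmod v$. Then some channel has
$$I\subseteq\left(\frac uv,\ \frac uv+\frac{2}{v(v-2z)}\right).$$

In particular, each channel is served by some $K\le m$ and by every $K>m^2/2$. Our main result measures how much a menu improves on the second bound.

**Proposition 2 (main result).** For every integer $s\ge4$ there is $r_0(s)$ such that, for all $m\ge64$, all $C$ and all $r\ge r_0(s)$,
$$\frac18\,L^{-1/(r-1)}\ \le\ \delta(n,r,C)\ \le\ 128\,s\,L^{-(1-3/s)/r}.$$
The left inequality holds for all $r\ge4$.

**Proposition 3.** Let $L\to\infty$.

(a) $K(n,r,C)\sim n^2/2$ if and only if $r=o(\log L)$.

(b) If $\varepsilon\to0$ and $\log(1/\varepsilon)=o(\log L)$, then
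$$r_\varepsilon\sim\frac{\log L}{\log(1/\varepsilon)}.$$

(c) For each fixed $\varepsilon\in(0,1)$, we have $r_\varepsilon=\Theta(\log L)$.

The guess $n^2/r$ fails because the grids $\frac1{K_i}\mathbb Z$ nearly coincide at many places, by Dirichlet's principle. These places form a Bohr set. Just after each of them, the union of the grids has a gap almost as long as that of the finest grid alone.

We must fit a nearly shortest slope interval into such a gap. By Proposition 1(c), this is a condition on a modular inverse. To reach the constant $1$ in Proposition 3(b), we must meet that condition in Bohr sets containing only a small power of the number of residues. Appendix A states the required results.

Beyond the threshold, the guess is correct up to a logarithm.

**Proposition 4.** Let $L\ge2$, and let $X$ be an integer with $2m\le X\le m^2$. If $r\ge16(m^2/X)\log L$, then $K(n,r,C)\le X$. Conversely, $K(n,r,\infty)\ge cm^2/r$ for an absolute constant $c>0$.

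**Remark 1.** For $k$-bit activations and $C=\infty$, removing any fixed positive number of bits from the scale takes $\Theta(k)$ scales as $k\to\infty$. The selector and the largest scale together always occupy at least $2k-O(1)$ bits.

### 3.2 Analysis of Problem 2

The menus behind Proposition 2 consist of nearly equal scales.

**Proposition 5.** Let $M\ge2$ and $m\ge4M$ be integers, and put $K_*=\lfloor(1-1/M)m^2/2\rfloor+1$.

(a) Every channel is served by the menu
$$\{K_*\}\cup\{K_*+M^j:\ 0\le j<\lceil\log_M m\rceil\}.$$

(b) For each channel, fewer than $3m/M$ of the scales $K_*,K_*+1,\dots,K_*+m-1$ fail to serve it.

To convert a channel, go through the menu until $KI$ contains an integer $T$. Then set $B=\max_i(iT-KS_i)$.

## 4 Numerical Computation

Take $n=2^k-1$ and $M=2$ in Proposition 5(a). The menu is
$$(2^{k-1}-1)^2+1+\{0,1,2,4,\dots,2^{k-1}\},$$
and all $k+1$ members are below $2^{2k-2}$. A single scale exceeds $2^{2k-2}$ for $k\ge5$, by the bound $K_n\ge(n-3)(n+5)/4+1$ for $n\ge27$ in [3, proof of Proposition 3]. The table compares our formula with the values of $K_n$ computed in [3].

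| $k$ | Single scale $K_n$ | Menu size | Smallest scale | Largest scale |
|---|---|---|---|---|
| 5 | 289 (9 bits) | 6 | 226 | 242 (8 bits) |
| 6 | 1459 (11 bits) | 7 | 962 | 994 (10 bits) |
| 7 | 6499 (13 bits) | 8 | 3970 | 4034 (12 bits) |
| 8 | 28323 (15 bits) | 9 | 16130 | 16258 (14 bits) |

These conversions preserve every output exactly. The menu size has the optimal order in $k$, but we do not claim that the listed sizes are minimal. The upper bound in Proposition 2 is not informative at such small $n$.

## 5 Conclusion

We have shown that the cost of sharing a quantized scale persists until the menu has logarithmic length, and we have found the asymptotic number of scales needed for a small saving.

Three finer questions remain open: the exact exponent of $\delta$ for a fixed $r\ge2$, the constant in Proposition 3(c), and the need for the logarithm in Proposition 4 when menus are long. The last resembles Green's question on gaps in dilates of a set modulo a prime; see [8].

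## Broader Impact

This work is theoretical and uses no data. It may inform the design of integer inference hardware. The impossibility results concern worst-case parameters, and a particular trained network may admit smaller scales.

## Appendix A. Additional Propositions

Fix an integer $s\ge4$, and let $r\ge r_0(s)$ with $r_0(s)$ sufficiently large. Let $D\ge2$ be an integer, let $U\subset\mathbb R/\mathbb Z$ be an open arc of length $D^{-3}$, and suppose that
$$Y\ge J:=(sD)^{rs/(s-3)}.$$
Call a pair of integers $(a,q)$ *eligible* if
$$(1-1/D)Y\le q\le Y,\qquad 0\le a<q,\qquad \gcd(a,q)=1,\qquad \bar a/q\in U.$$
It is a *witness* for a tuple $\mathbf K=(K_1,\dots,K_r)$ if also $\|K_ia/q\|\le1/D$ for all $i$. Tuples always consist of positive integers at most $Y^2$.

**Proposition 6.** There is a probability distribution on pairs $(a,q)$ such that, for every $\mathbf K$, a random pair is a witness for $\mathbf K$ with probability at least $\frac1{16}D^{-3}(sD)^{-r}$.

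**Proposition 7.** There is a set of at most $J$ eligible pairs that contains a witness for every $\mathbf K$.

Modulo a prime $q$, the method of [9] treats inverses over generalized progressions of size above $\sqrt q$. Multiplicative characters over Bohr sets are treated in [10]. Our Bohr sets may have only about $q^{3/s}$ elements.

We therefore choose a modulus with $s$ prime factors and adapt the $q$-van der Corput method of Heath-Brown and Graham–Ringrose [11, 12]. The added step is to draw the shifts from a Bohr set, and to show that for a random modulus they are equidistributed modulo one of its prime factors.

We use four standard facts.

**Primes [13].** Uniformly for $x^{2/3}\le y\le x/2$, the interval $[x-y,x]$ contains $(1+o(1))y/\log x$ primes.

**Weil's bound; see [14].** Let $R(x)=\sum_{l=1}^w c_l/(x-z_l)$ over $\mathbb F_p$, with distinct $z_l$ and with the $c_l$ not all zero. Then
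$$\sum_{x\notin\{z_1,\dots,z_w\}}e(R(x)/p)=O(w\sqrt p),$$
with an absolute implied constant.

**Box inequality; cf. [15].** Let $x_1,\dots,x_d$ be independent. Suppose that $|\phi_j|\le1$ and that $\phi_j$ does not depend on $x_j$. Then $d$ applications of Cauchy–Schwarz give
$$\Bigl|\mathbb E\,\Phi\prod_{j}\phi_j\Bigr|^{2^d}\le\mathbb E\prod_{\omega\in\{0,1\}^d}\mathcal C^{|\omega|}\Phi(x_1^{\omega_1},\dots,x_d^{\omega_d}).$$
Here $x_j^0,x_j^1$ are independent copies of $x_j$, and $\mathcal C$ is complex conjugation.

**Tent functions.** For $0<\rho\le1/2$, the function $f_\rho(x)=\max(0,1-\|x\|/\rho)$ has nonnegative Fourier coefficients with sum $1$. They satisfy $\hat f_\rho(0)=\rho$ and $\sum_{|h|\ge y}\hat f_\rho(h)=O(1/(\rho y))$ for $y\ge1$.

We write $g$ for the translate of $f_{D^{-3}/2}$ that is positive exactly on $U$.

## Appendix B. Proof of Propositions

The proofs of Propositions 4–7 do not use Propositions 2 and 3.

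### B.1 Proof of Proposition 1

Put $\varphi(\tau)=\max_i(i\tau-S_i)-\min_i(i\tau-S_i)$, so that $I=\{\varphi<1\}$.

(a) The equalities $S_i=\lceil i\tau-\beta\rceil$ hold exactly when
$$\max_i(i\tau-S_i)\le\beta<\min_i(i\tau-S_i)+1.$$
Such a $\beta$ exists if and only if $\tau\in I$. If $\tau\in\frac1K\mathbb Z$, the smallest such $\beta$ also lies in $\frac1K\mathbb Z$.

(b) The function $\varphi$ is convex and piecewise linear, and it tends to infinity in both directions. Its breakpoints lie in $\mathcal F$, and its minimum is attained at one of them. That point lies in $I$, because $t\in I$. The endpoints of $I$ also lie in $\mathcal F$, so $I$ contains a window.

(c) Put $d=v-z$ and $c=(1+ud)/v$, which is a positive integer. Take $t=b=c/d$. Since $vt=u+1/d$,
$$S_1=0,\qquad S_{1+v}=u+1,\qquad S_{1+d}=c,\qquad S_{1+z}=u+1-c.$$
The indices $(1+v,1)$ show that $\inf I\ge u/v$. The indices $(1+d,1+z)$ show that
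$$\sup I\le\frac{2c-u}{v-2z}=\frac uv+\frac2{v(v-2z)}.\qquad\square$$

### B.2 Proof of Proposition 2

**Left inequality.** Take $M=\lceil3L^{1/(r-1)}\rceil\le4L^{1/(r-1)}$. Then $4M\le16m^{1/3}\le m$, so Proposition 5 applies.

If $L=m$, its part (a) gives a menu of at most $r$ scales. If $L=C$, draw $r$ scales independently and uniformly from the list in part (b). The expected number of unserved channels is less than $C(3/M)^r\le1$, so some draw serves them all.

In both cases the scales are at most $(1-1/M)m^2/2+m$. Hence
$$\delta\ge\frac1M-\frac2m\ge\frac1{2M}\ge\frac18L^{-1/(r-1)}.$$

**Right inequality.** Put $\Lambda=L^{(1-3/s)/r}/s$. We must show that $\delta\le128/\Lambda$, so we may assume $\Lambda\ge128$. Set
$$E=\lfloor\Lambda/8\rfloor\ge16,\qquad D=8E,\qquad Y=Em,\qquad U=\left(-\tfrac1E,\ -\tfrac1E+D^{-3}\right).$$
Then $J\le L\le Y$, and Proposition 7 supplies a set $W$ of at most $C$ eligible pairs.

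For $(a,q)\in W$, let $v\in[1,q]$ satisfy $av\equiv-1\pmod q$. Put $u=(1+av)/q$ and $z=q-Ev$. Eligibility gives $1/E-D^{-3}<v/q<1/E$, and therefore
$$0<z\le m/E,\qquad (1-1/E)m\le v<m,\qquad Em^2/2\le qv\le Em^2.$$
Also $uz\equiv uq\equiv1\pmod v$. Proposition 1(c) gives a channel with
$$I\subseteq\left(\frac uv,\ \frac uv+\frac{2}{(1-4/E)m^2}\right),\qquad \frac uv=\frac aq+\frac1{qv}.\tag{1}$$
Form a network from these channels, one for each pair in $W$.

Suppose that it is served by $K_1,\dots,K_r\le X:=(1-8/E)m^2/2$. A multiple of a scale serves every channel that the scale serves. We may thus assume $X/2<K_i\le X$, and in particular $m^2/8<K_i\le m^2/2$.

Choose a witness $(a,q)\in W$ for this tuple. For every $i$,
$$\left\|\frac{K_ia}{q}\right\|\le\frac1{8E}\le\frac{K_i}{qv}\le\frac1E.$$
It follows that $\{K_iu/v\}\le2/E$. After multiplication by $K_i$, the interval in (1) has length at most
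$$\frac{1-8/E}{1-4/E}\le1-\frac4E,$$
so it contains no integer. No $K_i$ serves this channel, which is a contradiction. Thus $\delta<8/E\le128/\Lambda$. $\square$

### B.3 Proof of Proposition 3

Proposition 1 gives $\delta\ge-2/m^2$. Monotonicity and Proposition 2 with $s=4$ give
$$\delta\le512\,L^{-1/(4\max(r,r_0(4)))}.\tag{2}$$

(a) If $r=o(\log L)$, these bounds show that $\delta\to0$. If $r\ge c\log L$ along a subsequence, then eventually $\delta\ge\frac18e^{-2/c}$ along it.

(b) For each fixed $s$, Proposition 2 and monotonicity eventually give
$$\frac{(1-3/s)\log L}{\log(128s/\varepsilon)}\le r_\varepsilon\le2+\frac{\log L}{\log(1/(8\varepsilon))}.$$
Both bounds tend to infinity, so the condition $r\ge r_0(s)$ causes no restriction. Since $s$ is arbitrary, the claim follows.

(c) The lower bound follows from (2). The upper bound is Proposition 4 with $X=\lfloor(1-\varepsilon)m^2/2\rfloor$. $\square$

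### B.4 Proof of Proposition 4

Consider a window with left endpoint $u/v$ and interior Farey point $c/d$, both reduced. These are Farey neighbours, so $\gcd(v,d)=1$. For $0\le i<d$ and $j\ge1$, the integers $K=iv+jd$ are distinct, and $(iu+jc)/K$ lies in the window.

Restrict to $i\le X/(2m)$ and $j\le X/(2d)$. This gives at least
$$\min\left(d,\frac X{2m}\right)\frac X{4d}\ge\frac{X^2}{8m^2}$$
such scales in $[1,X]$. Modulo $1$, we need to meet at most $\min(C,m^2)\le L^2$ windows. With $r$ uniform random scales in $[1,X]$, the expected number missed is at most $L^2(1-X/(8m^2))^r<1$. This proves the first claim.

For the converse we may assume that $m$ is large. There are $\Omega(m^2)$ coprime pairs $(z,v)$ with $m/2<v\le m$ and $1\le z\le v/4$. For each, Proposition 1(c) gives an interval of length less than $16/m^2$ that some grid must meet.

Their left endpoints are at least $1/m^2$ apart modulo $1$, so a point lies in at most $17$ of them. The grids of an optimal menu have at most $rK(n,r,\infty)$ points modulo $1$. Hence $rK(n,r,\infty)=\Omega(m^2)$. $\square$

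### B.5 Proof of Proposition 5

Fix a window with reduced left endpoint $x=u/v$. Its length is at least $2/m^2$ and greater than $1/(vm)$. If $K\ge K_*$ and $\frac1K\mathbb Z$ misses the window, it follows that
$$\{Kx\}<1/M\qquad\text{and}\qquad v>m/4.\tag{3}$$

(a) Suppose that all the grids miss the window. Put $\ell=\lceil\log_Mm\rceil$ and
$$y_j=\{(K_*+M^j)x\}-\{K_*x\}\qquad(0\le j<\ell).$$
Then $y_j\equiv M^jx\pmod 1$. For $j<\ell-1$, the integer
$$y_{j+1}-My_j=\{(K_*+M^{j+1})x\}+(M-1)\{K_*x\}-M\{(K_*+M^j)x\}$$
lies in $(-1,1)$ by (3), so it is zero. Therefore
$$\|x\|\le|y_0|=|y_{\ell-1}|/M^{\ell-1}<M^{-\ell}\le1/m.$$
Since $v\le m$, this forces $v=1$, contrary to (3).

(b) We may assume $v>m/4$. The first condition in (3) confines $K$ to at most $v/M+1$ classes modulo $v$. Each class occurs in the list at most $\lceil m/v\rceil$ times. This number is less than $2m/v$ and at most $4$. Thus fewer than $2m/M+4\le3m/M$ scales miss the window. $\square$

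### B.6 Proof of Proposition 6

In this proof, implied constants depend only on $s$. Put $Q=Y^{1/s}$ and $\rho=1/(sD)$. The hypothesis on $Y$ says that $\rho^r\ge Q^{3-s}$. By increasing $r_0(s)$, we may assume that $Q$ is large and that
$$sD\le Q^{2^{-s-2}}.\tag{4}$$

Let $\mathcal P$ be the set of primes in $[(1-\rho)Q,Q]$. Then
$$|\mathcal P|\ge\frac{\rho Q}{2\log Q}\ge Q^{1-1/(2s)}.$$
Choose distinct $p_1,\dots,p_s\in\mathcal P$ uniformly at random and put $q=p_1\cdots p_s$. Note that $(1-1/D)Y\le q\le Y$. Then choose $a$ uniformly modulo $q$. This distribution does not depend on $\mathbf K$.

**Step 1: good moduli.** Fix $\mathbf K$ and put $F(x)=\prod_if_\rho(K_ix)$. Then $\hat F(\xi)$ is the probability that $\sum_ih_iK_i=\xi$, where the $h_i$ are independent with law $\hat f_\rho$. In particular,
$$\alpha:=\hat F(0)\ge\rho^r\ge Q^{3-s}.$$
If $|\xi|>Y^7$, then some $|h_i|>Y^4$. These frequencies therefore have total mass $O(r/(\rho Y^4))=O(Y^{-2})$.

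For $j\ne l$, write $q_{jl}=q/(p_jp_l)$. A nonzero $\xi$ with $|\xi|\le Y^7$ has at most $14s$ prime factors in $\mathcal P$. Hence
$$\Pr[q_{jl}\mid\xi]\le(14s/|\mathcal P|)^{s-2}=O(Q^{5/2-s})=O(\alpha Q^{-1/2}).$$
By Markov's inequality, with probability at least $1/2$ the primes satisfy
$$\sum_{j<l}\ \sum_{\xi\ne0,\ q_{jl}\mid\xi}\hat F(\xi)=O(\alpha Q^{-1/2}).$$
Fix such primes. For every multiple $q'$ of any $q_{jl}$ and every real $\theta$, Fourier expansion gives
$$\frac1{q'}\sum_{x\bmod q'}F\left(\theta+\frac x{q'}\right)=\alpha\bigl(1+O(Q^{-1/2})\bigr).\tag{5}$$

**Step 2: a random point of the Bohr set.** Choose independent $x_1,\dots,x_s\in\mathbb Z/q\mathbb Z$ with probabilities proportional to $F(x/q)$. For $j<s$, restrict $x_j$ to multiples of $p_j$, and leave $x_s$ unrestricted. Put $y=x_1+\dots+x_s$. Then $\|K_iy/q\|\le s\rho=1/D$ for every $i$.

Apply (5) with $q'=q_{js}$, $q/p_l$ and $q$. For every residue $c$ we obtain
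$$\Pr[x_j\equiv c \ (\mathrm{mod}\ p_s)]=\frac{1+O(Q^{-1/2})}{p_s}\quad(j<s),$$
$$\Pr[x_s\equiv c\ (\mathrm{mod}\ p_l)]=\frac{1+O(Q^{-1/2})}{p_l}\quad(l\le s).\tag{6}$$
Since $F\le1$, each value of $x_s$ has probability at most $2/(\alpha q)$. Conditioning on the other variables gives
$$\Pr[\gcd(y,q)>1]=O(1/Q),\qquad \max_c\Pr[y=c]\le\frac2{\alpha q}.\tag{7}$$

**Step 3: its inverse is equidistributed.** Let $0<|h|<Q/2$. By the Chinese remainder theorem,
$$\Psi_h(y):=\mathbf 1_{\gcd(y,q)=1}\,e(h\bar y/q)=\prod_{l=1}^s\psi_l(y),\qquad\psi_l(y)=\mathbf 1_{p_l\nmid y}\,e(c_l\bar y/p_l),$$
where $c_l\not\equiv0\pmod{p_l}$.

For $j<s$, the factor $\psi_j(y)$ does not depend on $x_j$. Apply the box inequality with $x_s$ fixed, and then Jensen's inequality in $x_s$. This gives
$$|\mathbb E\Psi_h(y)|^{2^{s-1}}\le\mathbb E\prod_{\omega\in\{0,1\}^{s-1}}\mathcal C^{|\omega|}\psi_s(x_s+v_\omega),\qquad v_\omega=\sum_{j<s}x_j^{\omega_j}.$$

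By (6), replacing $x_s$ with a uniform residue modulo $p_s$ changes the right side by $O(Q^{-1/2})$. Also by (6), outside an event of probability $O(1/Q)$, we have $v_\omega\not\equiv v_0\pmod{p_s}$ for all $\omega\ne0$. In that case the rational function
$$c_s\sum_\omega\frac{(-1)^{|\omega|}}{x+v_\omega}$$
has an uncancelled pole at $-v_0$. Weil's bound makes the average over $x_s$ of size $O(Q^{-1/2})$. Hence
$$\mathbb E\Psi_h(y)=O(Q^{-2^{-s}}).$$

**Step 4: counting witnesses.** Expand $g$ in its Fourier series. Use (7) for $h=0$, Step 3 for $0<|h|<Q/2$, and the tail bound for the remaining terms. We obtain
$$\mathbb E\bigl[\mathbf 1_{\gcd(y,q)=1}\,g(\bar y/q)\bigr]=\tfrac12D^{-3}+O\bigl(Q^{-2^{-s}}+D^3/Q\bigr)\ge\tfrac14D^{-3},$$
where the last inequality follows from (4).

Thus $(y,q)$ is a witness with probability at least $D^{-3}/4$. By (7), at least $D^{-3}\alpha q/8$ residues modulo $q$ give witnesses. The primes were good with probability at least $1/2$, and $\alpha\ge(sD)^{-r}$. $\square$

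### B.7 Proof of Proposition 7

Put $w=r^3D^4$.

**Case 1: $\log Y\le10w$.** There are at most $Y^{2r}$ tuples. Draw $\lceil32rD^3(sD)^r\log Y\rceil$ independent pairs from the distribution in Proposition 6. A given tuple has no witness among them with probability less than $Y^{-2r}$. Some outcome therefore contains a witness for every tuple. Keep its eligible pairs. Their number is at most $321r^4D^7(sD)^r$, which is at most $J$ for $r\ge r_0(s)$.

**Case 2: $\log Y>10w$.** Here we replace independent samples by a random progression, on which far fewer Bohr sets can be distinguished.

Choose a prime $p\in[(1-1/D)Y,Y]$, and put
$$H=\lceil(2D)^{r/(s-2)}\rceil,\qquad G=sHD.$$
For $r\ge r_0(s)$ we have
$$3w\le H,\qquad(2H+1)^s\le J,\qquad G\le e^{rD},\qquad G^{rs}\le e^{r^3D/4},\qquad2H^2<p.$$
Choose $\mathbf a\in\mathbb F_p^s$ uniformly. Let $W$ consist of the eligible pairs among
$$(\mathbf j\cdot\mathbf a\bmod p,\ p),\qquad \mathbf j\in\{-H,\dots,H\}^s.$$
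Then $|W|\le J$.

Fix an array $\theta_1,\dots,\theta_r\in(\frac1G\mathbb Z/\mathbb Z)^s$. Divide $(\mathbb R/\mathbb Z)^r$ into $(2D)^r$ equal cubes. The map $\mathbf j\mapsto(\mathbf j\cdot\theta_i)_i$ sends at least $H^2$ points of $\{1,\dots,H\}^s$ into one cube. Subtracting one of these points gives $H^2-1$ nonzero vectors in $\{-H,\dots,H\}^s$ with
$$\|\mathbf j\cdot\theta_i\|\le\frac1{2D}\qquad(1\le i\le r).\tag{8}$$
A line through the origin contains at most $2H$ of them. We can therefore select $w$ pairwise nonproportional vectors $\mathbf j_1,\dots,\mathbf j_w$ satisfying (8), depending only on the array. They remain nonproportional modulo $p$, because $p>2H^2$.

Use the convention $\bar0=0$. For every nonzero $(h_1,\dots,h_w)\in\mathbb F_p^w$, we claim that
$$\mathbb E\,e\Bigl(\frac1p\sum_lh_l\,\overline{\mathbf j_l\cdot\mathbf a}\Bigr)=O(w^2/\sqrt p).\tag{9}$$
To see this, write $\mathbf a=\mathbf a'+x\mathbf a''$ with $\mathbf a',\mathbf a''\in\mathbb F_p^s$ and $x\in\mathbb F_p$ independent and uniform. Outside an event of probability $O(w^2/p)$, the affine functions $x\mapsto\mathbf j_l\cdot\mathbf a$ are nonconstant and have distinct zeros. Weil's bound in $x$ then gives (9).

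On $\mathbb F_p$, the function $x\mapsto1-g(x/p)$ is nonnegative and has mean at most $1-D^{-3}/3$. Its Fourier coefficients have absolute sum at most $2$. By (9), the probability that none of the $w$ selected vectors gives an eligible pair is at most
$$\frac wp+\mathbb E\prod_l\Bigl(1-g\bigl(\overline{\mathbf j_l\cdot\mathbf a}/p\bigr)\Bigr)\le e^{-r^3D/3}+O\left(\frac{2^ww^2}{\sqrt p}\right)\le2e^{-r^3D/3}.$$
The last step uses $p\ge e^{10w}/2$. There are at most $e^{r^3D/4}$ arrays, so some $\mathbf a$ gives an eligible pair for every array. Fix this $\mathbf a$.

Given $\mathbf K$, round each coordinate of $K_i\mathbf a/p$ to the nearest multiple of $1/G$, obtaining $\theta_i$. Let $\mathbf j$ be a selected vector for this array that gives an eligible pair. By (8),
$$\left\|\frac{K_i\,\mathbf j\cdot\mathbf a}{p}\right\|\le\frac1{2D}+\frac{sH}{2G}=\frac1D\qquad(1\le i\le r).$$
That pair belongs to $W$ and is a witness for $\mathbf K$. $\square$
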